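# NEWTON-SECANT-TYPE METHOD FOR CONE INCLUSIONS IN HILBERT SPACE WITH NON-LIPSCHITZ INEQUALITY TERMS

Claude

*Autonomous unpublished manuscript*

## Abstract

The semi-local theorem of Argyros, John and Jayaraman for the inclusion $f(x)+f_1(x)\in C$ requires a convergent majorizing sequence. In effect, this is a Lipschitz condition on the linearization error. We extend the theorem to problems whose majorizing sequences diverge. Suppose that the domain is a Hilbert space, the linearizing operators are bounded and uniformly continuous, and the earlier conditions hold with strict contraction at the limit. Then the unmodified method still converges after any continuous perturbation of sufficiently small oscillation is added to the constraints whose cone has an interior point. The perturbation may be nowhere differentiable, and equality constraints may be present. For inequalities in Hilbert space with a common Slater direction, we also give an integral convergence test and prove that it is sharp. Both extensions fail in every reflexive space of dimension at least three whose norm is not induced by an inner product.

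2020 Mathematics Subject Classification: 49J53, 47H04, 65K10, 65J15, 46C15.

Keywords: Generalized equation; Closed convex cone; Convex process; Majorizing sequence; Non-Lipschitz operator.

## 1. Introduction

Let $B_1,B_2$ be real Banach spaces, with $B_1$ reflexive, and let $C\subset B_2$ be a closed convex cone. We study the generalized equation

$$F(x):=f(x)+f_1(x)\in C, \tag{1.1}$$

where $f$ is differentiable and $f_1$ is continuous on $\Omega\subset B_1$. Given $A:\Omega\times\Omega\to\mathcal L(B_1,B_2)$ and $x_{-1},x_0\in\Omega$, the Newton-Secant-type method is

$$x_{n+1}\in\operatorname{argmin}\{\|x-x_n\|:\ F(x_n)+A(x_{n-1},x_n)(x-x_n)\in C\}. \tag{1.2}$$

For $f_1=0$ and $A=f'$, this is Robinson's method [16], studied further in [6, 8]. A nondifferentiable term was treated for equations in [19, 20], and for cones in [3, 12, 13]. Argyros, John and Jayaraman [2, Theorem 4.1] proved the convergence of (1.2) under generalized continuity conditions. Semi-local results for other generalized equations appear in [4, 18].

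These analyses bound each step or residual by the preceding ones, and they need the bounds to decay. Thus, although $f_1$ is only assumed continuous in [2], the convergence condition there rules out a linearization error of order $\sqrt t$ over a distance $t$, however small its coefficient. We know of no semi-local theorem for (1.2) that admits such errors. We prove the following.

- Theorem 4.1 contains the theorem of [2]. When $B_1$ is a Hilbert space and $A$ varies little on small sets, it replaces convergence of the majorizing sequence by a test at one index. The linearization error of the inequality constraints may then exceed the earlier bound by an additive constant. Corollary 4.2 shows that a positive constant is allowed throughout the strictly contractive range of [2], for bounded and uniformly continuous $A$.
- Theorem 4.3 treats inequalities in Hilbert space with bounded $A$ and a common Slater direction. It uses a one-sided growth bound and an integral test, and it needs no contraction.
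- Proposition 5.3 shows that this test is sharp. Proposition 5.4 shows that the Hilbert space assumption is necessary in dimension at least three.

Some of the ideas have older sources. An interior ball is known to force convergence or finite length of successive projections [9, 10], and the same principle gives bounded variation for sweeping processes [14]. Comparing progress in one direction with growth of the norm is the idea of the perceptron theorem [11]. Related boundedness theorems for linear inequalities are in [1]. In (1.2), however, the sets onto which we project depend on the iterates and need not have a common point. The new ingredients that deal with this are an induction on scales in Theorem 4.1 and the potential function in Theorem 4.3.

## 2. Mathematical Background

We write $U[x,r]$ for a closed ball, and $y\preceq y'$ when $y'-y\in C$.

**Definition 2.1.** For $T\in\mathcal L(B_1,B_2)$, let $P_T(u)=Tu-C$ be the associated convex process, and put

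$$p_T(y)=\|P_T^{-1}(y)\|=\inf\{\|u\|:\ y\preceq Tu\}.$$

The function $p_T$ is sublinear and nondecreasing for $\preceq$. It vanishes on $-C$ and satisfies $p_T(Tu)\le\|u\|$. By reflexivity, the infimum is attained whenever it is finite. The process $P_T$ is onto exactly when $p_T$ is finite everywhere, and in that case $p_T\le b\|\cdot\|$ for some $b$ (see [15] or [5, Section 5C]).

The first lemma is a form of Robinson's perturbation lemma [15].

**Lemma 2.2.** *If $p_S$ is finite and $p_S((S-T)u)\le\mu\|u\|$ for all $u$, where $0\le\mu<1$, then $p_T\le p_S/(1-\mu)$.*

**Proof.** Given $y$, choose $u_0$ with $y\preceq Su_0$ and $\|u_0\|=p_S(y)$. Then choose $u_{j+1}$ with $(S-T)u_j\preceq Su_{j+1}$ and $\|u_{j+1}\|\le\mu\|u_j\|$. Put $u=\sum u_j$. Since $C$ is closed, summation gives $y+(S-T)u\preceq Su$, that is, $y\preceq Tu$. ∎

The second lemma supplies the usual Lagrange multipliers.

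**Lemma 2.3.** *Let $B_1$ be a Hilbert space and let $p_T$ be finite.*

(i) *If $d$ has least norm subject to $y\preceq Td$, there is a linear functional $\lambda$ on $B_2$, nonnegative on $C$, such that*

$$\lambda\le\|d\|\,p_T,\qquad \lambda(y)=\|d\|^2,\qquad \lambda(Tu)=\langle d,u\rangle\quad(u\in B_1).$$

(ii) *If a linear functional $\Lambda$ is nonnegative on $C$ and $\Lambda(Tu)=\langle w,u\rangle$ for all $u$, then $\Lambda\le\|w\|\,p_T$.*

**Proof.** The Hahn–Banach theorem gives a linear $\lambda\le\|d\|p_T$ with equality at $y$. It is nonpositive on $-C$. The functional $\lambda\circ T$ has norm at most $\|d\|$, and its value at $d$ is at least $\lambda(y)=\|d\|^2$. Hence it equals $\langle d,\cdot\rangle$. For (ii), $y\preceq Tu$ implies $\Lambda(y)\le\|w\|\|u\|$. ∎

## 3. Algorithm

Put $A_n=A(x_{n-1},x_n)$, $d_n=x_{n+1}-x_n$ and $\delta_n=\|d_n\|$. We use the algorithm of [2] without a stopping rule.

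**Algorithm** $(F,A,C,x_{-1},x_0)$. For $n=0,1,2,\dots$:

Step 1. Form $S_n=\{x\in B_1: F(x_n)+A_n(x-x_n)\in C\}$. Report failure if it is empty.

Step 2. Let $x_{n+1}$ be a point of $S_n$ nearest to $x_n$.

Step 3. Report failure if $x_{n+1}\notin\Omega$.

**Remark 3.1.** The set $S_n$ is closed and convex. Step 2 can be carried out whenever $p_{A_n}(-F(x_n))$ is finite, and this number is then $\delta_n$. In a Hilbert space, $x_{n+1}$ is unique and

$$\langle d_n,y-x_{n+1}\rangle\ge0\qquad(y\in S_n). \tag{3.1}$$

## 4. Convergence

Let $B_2=Y_1\times Y_2$ and $C=C_1\times C_2$. Let $\pi_1,\pi_2$ be the projections onto $Y_1\times\{0\}$ and $\{0\}\times Y_2$, and fix $e=(0,e_2)\in C$. In the case of main interest, $e_2$ is an interior point of $C_2$, so the second block consists of inequalities. The cone $C_1$ is arbitrary and may be $\{0\}$. The choice $Y_2=\{0\}$, $e=0$ is allowed, so the splitting excludes no cone.

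Let $v_0,v:[0,\infty)^2\to[0,\infty)$ be continuous and nondecreasing in each variable, and let $\varepsilon\ge0$. Assume:

**(H₁)** The process $P_{A_0}$ is onto. With $p=p_{A_0}$,

$$p(e)\le1,\qquad \|x_0-x_{-1}\|\le s_0,\qquad p(-F(x_0))\le\eta_0.$$

**(H₂)** For all $z,x\in\Omega$ and $u\in B_1$,

$$p\big((A_0-A(z,x))u\big)\le v_0(\|z-x_{-1}\|,\|x-x_0\|)\,\|u\|.$$

**(H₃)** For all $z,x,y\in\Omega$,

$$p\big(F(x)+A(z,x)(y-x)-F(y)-\varepsilon e\big)\le v(\|y-x\|,\|x-z\|).$$

The term $\varepsilon e$ is new. If $F$ satisfies (H₃) with $\varepsilon=0$, then $F+g$ satisfies (H₃) with the same $v$ whenever $g(x)-g(y)\preceq\varepsilon e$ on $\Omega$. This bounds the oscillation of $g$ but imposes no modulus of continuity.

Set $s_{-1}=0$ and $s_1=s_0+\eta_0$. For $n\ge1$, as long as the denominators are positive, put

$$\eta_n=v(s_n-s_{n-1},s_{n-1}-s_{n-2})+\varepsilon,\qquad s_{n+1}=s_n+\frac{\eta_n}{1-v_0(s_{n-1},s_n-s_0)}. \tag{4.1}$$

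We need one of the following two conditions.

**(H₄)** All $s_n$ are defined, $s_n\to s_*<\infty$, and $U[x_0,s_*-s_0]\subset\Omega$.

**(H₅)** $B_1$ is a Hilbert space. There are an index $m\ge0$ for which $s_m$ is defined, and numbers $r>0$, $\beta\ge1$, $M\ge1$, $q\in[0,1)$, with the properties (a)–(c) below. Here

$$\kappa=\frac{(1-q)^2}{12\beta M},\qquad K=\Big(\frac8{\kappa^2}\Big)^{N+1},\qquad \alpha=\beta\max\Big\{\eta_m,\frac{\varepsilon}{1-q}\Big\},$$

and $N$ is the least positive integer with $q^N\le\kappa$.

(a) $U[x_0,s_m-s_0+r]\subset\Omega$, $\ v_0(s_m+r,s_m-s_0+r)\le1-1/\beta$, and $\beta v(t,t')\le qt$ for $t,t'\in[0,r]$.

(b) For all $u\in B_1$ and all $z,x,z',x'\in\Omega$ with mutual distances at most $r$,

$$\beta\,p\big((A(z,x)-A(z',x'))u\big)\le\kappa\|u\|,\qquad \pi_2A(z,x)u\preceq M\|u\|e.$$

(c) $s_m-s_{m-1}+K\alpha\le r$.

Conditions (H₁)–(H₄) with $\varepsilon=0$ are the hypotheses of [2, Theorem 4.1]. Some indices and arguments are printed inconsistently there, and we have written them in the form that the proof requires. Condition (H₄) forces $\varepsilon=0$. It also fails whenever $\eta_0>0$ and $v(t,0)\ge t$ for all small $t$. Condition (H₅) uses only finitely many terms of (4.1), so the sequence may diverge.

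**Theorem 4.1.** *Assume (H₁)–(H₃), and either (H₄) or (H₅). Then the Algorithm does not fail, $\sum\|x_{n+1}-x_n\|<\infty$, and $\{x_n\}$ converges to a solution $x_*$ of (1.1). Under (H₄), $\|x_*-x_n\|\le s_*-s_n$ for all $n\ge0$. Under (H₅),*

$$\|x_*-x_n\|\le\sum_{j\ge n}\|x_{j+1}-x_j\|\le s_m-s_n+K\alpha\qquad(0\le n\le m). \tag{4.2}$$

**Proof.** Put $E_{ik}=F(x_i)+A_i(x_k-x_i)-F(x_k)$. Since $x_n\in S_{n-1}$,

$$-F(x_n)\preceq E_{n-1,n}\qquad(n\ge1). \tag{4.3}$$

*Step 1: majorization.* This step is the classical argument. By (H₁), $\delta_j\le s_{j+1}-s_j$ for $j=-1,0$. Suppose that this holds for all $j<n$, where $n\ge1$, and where $n\le m$ in the case (H₅). Then

$$\|x_{n-1}-x_{-1}\|\le s_{n-1},\qquad \|x_n-x_0\|\le s_n-s_0,$$

so $x_n\in\Omega$. By (4.3), (H₃) and $p(e)\le1$, we have $p(-F(x_n))\le\eta_n$. If $s_{n+1}$ is defined, then (H₂) and Lemma 2.2 show that $x_{n+1}$ exists and $\delta_n\le s_{n+1}-s_n$.

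Under (H₄), this proves convergence and the error bound, and only Step 6 remains. In Steps 2–5 we assume (H₅). We already have $x_0,\dots,x_m$, and $p(-F(x_m))\le\eta_m$.

*Step 2: the induction beyond $m$.* Write $L_{jk}=\sum_{l=j}^{k-1}\delta_l$. Suppose that $x_m,\dots,x_n$ exist and $L_{mn}\le K\alpha$. This is true for $n=m$. By (a) and (c), the points $x_{m-1},\dots,x_n$ lie in $\Omega$ and have mutual distances at most $r$. Lemma 2.2, (H₂), (H₃) and (a) give

$$p_{A_i}\le\beta p,\qquad \beta p(E_{ik}-\varepsilon e)\le q\|x_k-x_i\|\qquad(m\le i,k\le n). \tag{4.4}$$

Since $\beta\eta_m\le\alpha$ and $\beta\varepsilon\le(1-q)\alpha$, relations (4.3) and (4.4) give successively

$$\delta_i\le\beta p(-F(x_i))\le\alpha\qquad(m\le i\le n). \tag{4.5}$$

In particular, $x_{n+1}$ exists. We shall prove that

$$L_{mn}\le K\alpha/2. \tag{4.6}$$

Together with (4.5), this gives $L_{m,n+1}\le K\alpha$ and closes the induction. If $\alpha=0$, then (4.6) is trivial, so let $\alpha>0$.

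For $m\le l<n$, Lemma 2.3(i) gives a functional $\lambda_l$, nonnegative on $C$, with

$$\lambda_l\le\beta\delta_l\,p,\qquad \lambda_l(F(x_l))=-\delta_l^2,\qquad \lambda_l(A_lu)=\langle d_l,u\rangle. \tag{4.7}$$

Applying (b) to $u$ and $-u$, we get

$$|\lambda_l(A_iu)-\langle d_l,u\rangle|\le\kappa\delta_l\|u\|\qquad(m\le i\le n). \tag{4.8}$$

For $m\le j\le k\le n$, put $\Lambda_{jk}=\sum_{l=j}^{k-1}\lambda_l$. By (4.8), the vector representing $\Lambda_{jk}\circ A_i$ lies within $\kappa L_{jk}$ of $x_k-x_j$. Lemma 2.3(ii) therefore gives

$$\Lambda_{jk}\le\beta\big(\|x_k-x_j\|+\kappa L_{jk}\big)\,p. \tag{4.9}$$

The main term in this bound is the chord $\|x_k-x_j\|$, which may be much smaller than the length $L_{jk}$.

*Step 3: comparison of two chords.* Let $m\le i\le j\le k\le n$, and write

$$w=x_k-x_j,\qquad y=x_k-x_i,\qquad L=L_{jk},\qquad \Lambda=\Lambda_{jk}.$$

We claim that

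$$\langle w,y\rangle\le\big(q\|w\|+2\kappa L\big)\|y\|+2L^2+3\alpha L. \tag{4.10}$$

For $j\le l<k$, we have $F(x_k)=F(x_l)+A_k(x_k-x_l)+E_{kl}$ and $\|x_k-x_l\|\le L$. By (4.4), (4.7), (4.8) and $\kappa\le1-q$,

$$\lambda_l(F(x_k))\le\delta_l\big((1+\kappa)L+qL+\beta\varepsilon\big)\le\delta_l(2L+\alpha).$$

Hence $\Lambda(F(x_k))\le2L^2+\alpha L$. By (4.5) and (4.7), both $\Lambda(-F(x_i))$ and $\Lambda(\varepsilon e)$ are at most $\alpha L$. By (4.4) and (4.9),

$$\Lambda(E_{ik}-\varepsilon e)\le q(\|w\|+\kappa L)\|y\|.$$

Now apply $\Lambda$ to the identity

$$A_iy=F(x_k)-F(x_i)+\varepsilon e+(E_{ik}-\varepsilon e).$$

Since $\Lambda(A_iy)\ge\langle w,y\rangle-\kappa L\|y\|$ by (4.8), we obtain (4.10).

*Step 4: induction on scales.* Call a pair $(\gamma,c)$, with $\gamma\ge0$ and $c\ge\alpha$, admissible if

$$\|x_k-x_j\|\le\gamma L_{jk}+c\qquad\text{for all }m\le j\le k\le n.$$

The pair $(1,\alpha)$ is admissible. We show that if $(\gamma,c)$ is admissible, then so is $(q\gamma+4\kappa,\,8c/\kappa^2)$.

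Put $\tau=c/\kappa\ge\alpha$, and fix $m\le i\le k\le n$. Each step has length at most $\tau$. Thus we can choose $i=k_0<\dots<k_J\le k$, with $J\ge0$, such that

$$\tau\le L_{k_{\nu-1}k_\nu}\le2\tau\quad(1\le\nu\le J),\qquad L_{k_Jk}<\tau.$$

Let $D_\nu=\|x_{k_\nu}-x_i\|$. Apply (4.10) to the indices $i,k_{\nu-1},k_\nu$. For these indices,

$$\|w\|\le(\gamma+\kappa)L,\qquad 2L^2+3\alpha L\le7\tau L,$$

and

$$\langle w,y\rangle=\|y\|^2-\langle y-w,y\rangle\ge D_\nu(D_\nu-D_{\nu-1}).$$

Consequently,

$$D_\nu(D_\nu-D_{\nu-1})\le(q\gamma+3\kappa)LD_\nu+7\tau L.$$

So either $D_\nu\le7\tau/\kappa$, or $D_\nu-D_{\nu-1}\le(q\gamma+4\kappa)L$. Induction on $\nu$, starting from $D_0=0$, gives

$$D_\nu\le7\tau/\kappa+(q\gamma+4\kappa)L_{ik_\nu}.$$

Adding the last piece, whose length is less than $\tau$, we get

$$\|x_k-x_i\|\le(q\gamma+4\kappa)L_{ik}+8c/\kappa^2,$$

as required.

Apply this implication $N$ times, starting from $(1,\alpha)$. Since $q^N\le\kappa$, it yields

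$$\|x_n-x_m\|\le\frac{5\kappa}{1-q}L_{mn}+c_N,\qquad c_N=(8/\kappa^2)^N\alpha. \tag{4.11}$$

*Step 5: bounding the length by the chord.* Let $m<l<n$. The closed convex set

$$Q=\{u\in B_1:\ \pi_1(F(x_l)+A_lu)\in C\}$$

contains $d_l$. By (4.3), (4.4) and $\pi_1e=0$, it also contains a vector of norm at most $q\delta_{l-1}$. Let $u$ be its element of least norm, and put $\xi=\|d_l-u\|$. Then

$$\|u\|\le q\delta_{l-1},\qquad \langle u,d_l-u\rangle\ge0.$$

By (b), each of the three terms on the right of

$$F(x_l)+A_lu+M\xi e=\pi_1(F(x_l)+A_lu)+\pi_2(F(x_l)+A_ld_l)+\big(M\xi e-\pi_2A_l(d_l-u)\big)$$

belongs to $C$. Applying $\lambda_l$ and using (4.7), we find

$$\xi^2\le\langle d_l,d_l-u\rangle\le M\xi\,\lambda_l(e).$$

Hence $\delta_l\le\|u\|+\xi\le q\delta_{l-1}+M\lambda_l(e)$.

Sum over $l$, and use $\delta_m\le\alpha$ and $\lambda_m(e)\ge0$. With (4.9) and (4.11), this gives

$$(1-q)L_{mn}\le\alpha+M\Lambda_{mn}(e)\le\alpha+\beta M\Big(\frac{6\kappa}{1-q}L_{mn}+c_N\Big).$$

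By the choice of $\kappa$, the coefficient of $L_{mn}$ on the right is $(1-q)/2$. Therefore

$$L_{mn}\le\frac{4\beta Mc_N}{1-q}\le\frac{c_N}{3\kappa}\le\frac{K\alpha}2.$$

This is (4.6). The induction is complete, so $\{x_n\}$ has finite length, converges, and satisfies (4.2).

*Step 6: the limit solves (1.1).* In either case, the iterates and their limit $x_*$ lie in a closed ball contained in $\Omega$. Also, (H₂) gives $p((A_n-A_0)d_n)\le\delta_n$. Choose $u_n$ with $\|u_n\|\le\delta_n$ and $(A_n-A_0)d_n\preceq A_0u_n$. Then

$$0\preceq F(x_n)+A_nd_n\preceq F(x_n)+A_0(d_n+u_n).$$

Since $F$ is continuous, $C$ is closed and $\delta_n\to0$, we conclude that $F(x_*)\in C$. ∎

The next result shows that (H₅) places no restriction on the contraction factor other than $q<1$.

**Corollary 4.2.** *Let $B_1$ be a Hilbert space, let $e_2\in\operatorname{int}C_2$, and let $A$ be bounded and uniformly continuous. Assume (H₁) and (H₂). Suppose that the sequence (4.1), formed with $\varepsilon=0$, converges to $s_*$, and that $U[x_0,s_*-s_0+r_0]\subset\Omega$ for some $r_0>0$. Suppose also that, for some $\ell\ge0$,*

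$$v(t,t')\le\ell t\ \text{ for all small }t,t',\qquad \ell+v_0(s_*,s_*-s_0)<1.$$

*Then there is $\varepsilon_0>0$, depending on $F$ only through these data, such that the Algorithm converges with finite length to a solution of (1.1) whenever (H₃) holds with $\varepsilon\le\varepsilon_0$.*

**Proof.** Choose $\beta$ with $\ell<1/\beta<1-v_0(s_*,s_*-s_0)$, and put $q=\beta\ell$. Since $A$ is bounded and $e_2$ is interior, the second inequality in (b) holds for some $M\ge1$. This fixes $\kappa$ and $K$.

Choose $r\in(0,r_0/2]$ so small that $v\le\ell t$ on $[0,r]^2$, that $v_0(s_*+2r,s_*-s_0+2r)\le1-1/\beta$, and that the first inequality in (b) holds. The last requirement can be met because $A$ is uniformly continuous and $p\le b\|\cdot\|$.

For $\varepsilon=0$, both $s_n-s_{n-1}$ and $\eta_n$ tend to zero. Hence (c) holds strictly for some $m$. The numbers $s_0,\dots,s_m,\eta_m$ depend continuously on $\varepsilon$ near $0$. So, for small $\varepsilon$, condition (c) still holds and $s_m\le s_*+r$, which gives (a). Theorem 4.1 now applies. ∎

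The constant $K$ is very large, and we have not tried to optimize it. For inequalities with a common Slater direction, there is a test with moderate constants. Fix a unit vector $h$, numbers $\sigma,R>0$, and a continuous nondecreasing function $\psi:[0,R]\to(0,\infty)$. Let $U[x_0,R]\subset\Omega$. In place of (H₁)–(H₅), assume for all $z\in\Omega$ and $x\in U[x_0,R]$:

**(G₁)** $A(z,x)(h+u)\in C$ whenever $\|u\|\le\sigma$.

**(G₂)** $F(x)+A(z,x)\big(x_0+\psi(\|x-x_0\|)h-x\big)\in C$.

Assume also:

**(G₃)** The function $\displaystyle\Phi(t)=\int_0^t\frac{s\,ds}{\psi(s)}$ satisfies $\Phi(t)\ge t$ for some $t\in(0,R]$.

**Theorem 4.3.** *Let $B_1$ be a Hilbert space, let $A$ be bounded, and assume (G₁)–(G₃). Let $\rho$ be the least positive root of $\Phi(t)=t$. Then the Algorithm does not fail, the iterates $x_0,x_1,\dots$ stay in $U[x_0,\rho]$, and they converge to a solution $x_*$ of (1.1). Moreover,*

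$$\|x_*-x_n\|\le\sum_{j\ge n}\|x_{j+1}-x_j\|\le\frac{\rho-\langle x_n-x_0,h\rangle}{\sigma}\qquad(n\ge0). \tag{4.12}$$

**Proof.** We may take $x_0=0$. Since $\Phi(t)<t$ for small $t>0$, the root $\rho$ exists and $\rho/\psi(\rho)\ge1$. Redefine $\psi(t)=\psi(\rho)$ for all $t>\rho$. Then $\Phi(t)>t$ for $t>\rho$. Monotonicity of $\psi$ gives, whichever of $t,t'\ge0$ is larger,

$$\Phi(t')-\Phi(t)\le\frac{t'^2-t^2}{2\psi(t)}. \tag{4.13}$$

Put $r_j=\|x_j\|$, and suppose that $r_0,\dots,r_n\le\rho$. By (G₂), $\psi(r_j)h\in S_j$ for $0\le j\le n$. In particular, $x_{n+1}$ exists. By (3.1),

$$\tfrac12(r_{j+1}^2-r_j^2)\le\langle d_j,x_{j+1}\rangle\le\psi(r_j)\langle d_j,h\rangle.$$

With (4.13), this gives $\Phi(r_{j+1})-\Phi(r_j)\le\langle d_j,h\rangle$. Summing over $j$, we obtain

$$\Phi(r_{n+1})\le\langle x_{n+1},h\rangle\le r_{n+1}.$$

Hence $r_{n+1}\le\rho$, and by induction all iterates exist and lie in $U[x_0,\rho]$.

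If $d_j\ne0$, then $x_{j+1}+h-\sigma d_j/\delta_j\in S_j$ by (G₁). Thus (3.1) gives $\sigma\delta_j\le\langle d_j,h\rangle$. Summation proves convergence and (4.12). Finally, $A_nd_n\to0$ and $F(x_n)+A_nd_n\in C$, so $F(x_*)\in C$. ∎

## 5. Specializations and Applications

**Application 5.1.** We compare our results with those of Piétrus [12] and with [2, Application 5.1]. Take $x_{-1}=x_0$, $s_0=0$ and $A(z,x)=f'(x)$, and let $\Omega$ be convex. Assume (H₁), with $p\le b\|\cdot\|$. Let $f_1=f_2+g$, where $g$ is continuous and, on $\Omega$,

$$b\|f'(x)-f'(y)\|\le\ell_1\|x-y\|,\qquad b\|f_2(x)-f_2(y)\|\le\ell_2\|x-y\|,\qquad g(x)-g(y)\preceq\varepsilon e.$$

Then (H₂) and (H₃) hold with $v_0(s,t)=\ell_1t$ and $v(t,t')=\ell_1t^2/2+\ell_2t$. The known criterion is

$$g=0,\qquad \ell_2<1,\qquad 2\ell_1\eta_0\le(1-\ell_2)^2.$$

Now let $B_1$ be a Hilbert space, $e_2\in\operatorname{int}C_2$ and $\ell_2<1$.

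(i) Suppose that $\ell_1>0$ and $2\ell_1\eta_0<(1-\ell_2)^2$. For $\varepsilon=0$, the recursion (4.1) becomes

$$s_{n+1}=s_n+\frac{\varphi(s_n)}{1-\ell_1s_n},\qquad \varphi(t)=\frac{\ell_1}2t^2-(1-\ell_2)t+\eta_0.$$

It increases to the smaller root $s_*$ of $\varphi$, and

$$\ell_2+\ell_1s_*=1-\sqrt{(1-\ell_2)^2-2\ell_1\eta_0}<1.$$

Let $\Omega$ be a ball about $x_0$ of radius greater than $s_*$. Corollary 4.2 applies with $\ell$ slightly larger than $\ell_2$. The method therefore converges for every continuous $g$ with $\varepsilon\le\varepsilon_0$.

The strict inequality is needed. In the case of equality, the scalar problem $-\varphi(x)+g(x)\ge0$ has no solution if $g\le0$, $g(0)=0$ and $g(s_*)<0$, however small $g$ is.

(ii) Suppose that $f$ is affine and $\Omega=B_1$, and take $\ell_1=0$. Then (H₅) holds with $m=0$, $\beta=1$, $q=\ell_2$ and $r$ large. The method converges from every starting point and for every finite $\varepsilon$. The condition $\ell_2<1$ cannot be relaxed, since $x-|x|-1\ge0$ has no solution.

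**Application 5.2.** Let $B_1$ be a Hilbert space, $Y_1=\{0\}$, $e\in\operatorname{int}C$ and $A(z,x)=f'(x)$. Let $\eta,\ell_1>0$, $R=\sqrt{2\eta/\ell_1}$ and $\Omega=U[x_0,R]$. Suppose that $f'$ is continuous and bounded on $\Omega$, that $\|h\|=1$, and that for $x,y\in\Omega$ and $u\in B_1$,

$$e\preceq f'(x_0)h,\qquad (f'(x)-f'(y))u\preceq\ell_1\|x-y\|\|u\|e,\qquad -\eta e\preceq f(x_0)+f_1(x).$$

Apart from continuity, only a lower bound is imposed on $f_1$. For $t=\|x-x_0\|$, these conditions and Taylor's formula give

$$(1-\ell_1t)e\preceq f'(x)h,\qquad -\big(\eta+\ell_1t^2/2\big)e\preceq F(x)+f'(x)(x_0-x).$$

So, if $\ell_1R<1$, conditions (G₁) and (G₂) hold with some $\sigma>0$ and

$$\psi(t)=\frac{\eta+\ell_1t^2/2}{1-\ell_1t}.$$

Integration gives $\ell_1\Phi(R)=\ln2-(2-\pi/2)\ell_1R$. Theorem 4.3 therefore applies whenever

$$\ell_1\eta\le\frac12\Big(\frac{\ln2}{3-\pi/2}\Big)^2=0.1176\ldots \tag{5.1}$$

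For an example, let $B_1=B_2=\mathbb R^2$ with the Euclidean norm, $C=\mathbb R^2_+$ and $x_{-1}=x_0=0$. For $x=(\xi_1,\xi_2)$, put

$$f(x)=\Big(\xi_1+\xi_2-\frac{\xi_2^2}{10}-\frac38,\ \ \xi_1-\xi_2-\frac{\xi_1^2}{10}-\frac38\Big),\qquad f_1(x)=\frac18\big(W(\xi_1),W(\xi_2)\big),$$

where $W(t)=\sum_{j\ge1}2^{-j}\cos(4^jt)$ is a Weierstrass function. We can take $h=(1,0)$, $e=(1,1)$, $\ell_1=1/5$ and $\eta=1/2$. Then (5.1) holds, and the method converges to a solution in $U[0,\sqrt5]$.

The theorem of [2] does not apply here, whatever the choice of $v_0$ and $v$. Indeed, for $0<t\le1/2$, choose $j\ge1$ with $4^jt\in[1/2,2]$. Then

$$W(0)-W(t)\ge\big(1-\cos\tfrac12\big)\sqrt{t/2}.$$

Also $p(y_1,y_2)\ge y_1/\sqrt2$. Taking $x=z=0$ and $y=(t,0)$ in (H₃) with $\varepsilon=0$, we see that $v(t,0)$ is at least a positive multiple of $\sqrt t$. Since $F(0)\notin C$, condition (H₄) fails.

The last two results show the limits of Theorems 4.1 and 4.3. We first note that the perturbation cannot be allowed in the equality constraints. For $C=\{0\}\subset\mathbb R$, $A=1$ and $F(x)=x+\max\{-c,\min\{x,c\}\}$, the iterates starting at $c>0$ alternate between $c$ and $-c$.

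Both results use the following construction. Let $h$ be a unit vector. Let $y_0=0,y_1,\dots,y_k$ be points such that $y_0,\dots,y_{k-1}$ are distinct. Suppose that $a_0,\dots,a_{k-1}\in B_1^*$ satisfy

$$a_j(h)=1,\qquad a_j(y_{j+1}-y_j)=\|a_j\|\,\|y_{j+1}-y_j\|>0. \tag{5.2}$$

Put $c=\max_{i,j}|a_j(y_i)|$ and

$$g_j(x)=\max\{a_j(y_{j+1})-\Gamma\|x-y_j\|,\ -c\}.$$

Here $\Gamma$ is so large that $g_j(y_i)=-c$ whenever $i\ne j$ and $i<k$. Note that $|g_j|\le c$. Consider the problem

$$C=\mathbb R_+^k,\qquad f=T:=(a_0,\dots,a_{k-1}),\qquad f_1=-(g_0,\dots,g_{k-1}),\qquad A\equiv T. \tag{5.3}$$

The linearized feasible set at $y_j$ contains $y_{j+1}$, and it lies in the half-space $\{x:a_j(x)\ge a_j(y_{j+1})\}$. By (5.2), $y_{j+1}$ is a point of this set nearest to $y_j$. Thus $y_0,\dots,y_k$ is the start of a run of the Algorithm, and it is the only one if the norm is strictly convex. Condition (G₁) holds with $\sigma=1/\max_j\|a_j\|$.

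**Proposition 5.3.** *Let $\psi:[0,R]\to(0,\infty)$ be continuous and nondecreasing, and suppose that (G₃) fails. Then there is a finite system of inequalities on the Euclidean plane, with $f$ linear, $A\equiv f'$ and $f_1$ continuous, which satisfies (G₁) and (G₂) and whose iterates leave $U[x_0,R]$.*

**Proof.** Extend $\psi$ by a constant beyond $R$. We have $\Phi(t)<t$ on $(0,R]$, and $\Phi(t)/t\to0$ as $t\to0$. Hence there are $R'>R$ and $\theta\in(0,1/2)$ with $\Phi(t)\le(1-2\theta)t$ on $[0,R']$. Put

$$h=(1,0),\qquad \zeta(t)=\Phi(t)+\theta t,\qquad y(t)=\Big(\zeta(t),\sqrt{t^2-\zeta(t)^2}\Big).$$

Then $\|y(t)\|=t$. The curve $y$ is Lipschitz on $[0,R']$, because $\zeta'$ is bounded, $0\le\zeta(t)\le t$ and $t^2-\zeta(t)^2\ge\theta t^2$.

Let $t_j=jR'/k$, $y_j=y(t_j)$ and $w_j=y_{j+1}-y_j$. As $k\to\infty$, uniformly in $j$,

$$\langle w_j,y_{j+1}\rangle=\tfrac12(t_{j+1}^2-t_j^2)+O(k^{-2}).$$

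By uniform continuity of $\psi$, we also have

$$\psi(t_j)\langle w_j,h\rangle\ge\tfrac12(t_{j+1}^2-t_j^2)+\theta\psi(0)R'/k-o(1/k).$$

So, for large $k$, the functionals $a_j=\langle w_j,\cdot\rangle/\langle w_j,h\rangle$ satisfy (5.2) and $a_j(y_{j+1})\le\psi(\|y_j\|)$.

In (5.3), replace $g_j(x)$ by $\min\{g_j(x),\psi(\|x\|)\}$. Then (G₂) holds with $x_0=0$, and the values of $g_j$ at $y_0,\dots,y_{k-1}$ are unchanged. The iterates are therefore $y_0,\dots,y_k$, and $\|y_k\|=R'>R$. ∎

Applying this proposition to each $R<\rho$ shows that the radius $\rho$ in Theorem 4.3 is the smallest one that depends only on $\psi$.

**Proposition 5.4.** *Suppose that $\dim B_1\ge3$ and that the norm of $B_1$ is not induced by an inner product. Then there are problems (5.3), with $f_1$ Lipschitz and $\sup\|f_1\|$ arbitrarily small, for which the Algorithm has a nonconstant periodic run. These problems satisfy (H₁)–(H₃) with $v_0=v=0$, parts (a)–(c) of (H₅), and (G₁)–(G₃).*

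**Proof.** We use Kakutani's theorem [7]: a three-dimensional real normed space is Euclidean if each of its two-dimensional subspaces is the range of a linear projection of norm one.

The parallelogram law fails in $B_1$, so $B_1$ has a three-dimensional non-Euclidean subspace $Z$. For a unit vector $h\in Z$, let $D_h$ be the set of nonzero $d\in Z$ for which some $a\in Z^*$ satisfies

$$\|a\|=1,\qquad a(d)=\|d\|,\qquad a(h)>0.$$

This set is closed under multiplication by positive scalars, and it contains every $d\in Z$ with $\|d-h\|<1/2$.

Suppose that $0\notin\operatorname{conv}D_h$. By separation in $Z$, there is a nonzero linear functional $\chi$ that is nonnegative on $D_h$. Since $h$ is interior to $D_h$, we have $\chi(h)>0$.

Let $w\in\ker\chi$ and $t'<t<0$. Then $w+th$ is nonzero and is not in $D_h$. A norming functional $a$ of $w+th$ therefore has $a(h)\le0$, and

$$\|w+t'h\|\ge a(w+t'h)\ge\|w+th\|.$$

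Letting $t\to0$ gives $\|w+t'h\|\ge\|w\|$ for $t'<0$. Replacing $w$ by $-w$ gives the same inequality for $t'>0$. So the projection onto $\ker\chi$ along $h$ has norm one. Its adjoint is a projection of norm one from $Z^*$ onto the annihilator of $h$.

If this happened for every $h$, then Kakutani's theorem would make $Z^*$, and hence $Z$, Euclidean. Thus, for some $h$, there are $w_0,\dots,w_{k-1}\in D_h$ with sum zero. Take $k$ minimal, and put $y_j=\sum_{i<j}w_i$. Then $k\ge2$, the points $y_0,\dots,y_{k-1}$ are distinct, and $y_k=y_0$. Extend the corresponding functionals to $B_1$ with the same norms, and rescale them to obtain (5.2). The problem (5.3) then has a periodic run.

Scaling the vectors $w_j$ makes $c$ as small as we wish. Take $\Omega=B_1$, $x_{-1}=x_0=0$, $Y_1=\{0\}$ and $e=Th=(1,\dots,1)$. Then (H₁)–(H₃) hold with $v_0=v=0$ and $\varepsilon=2c$. Parts (a)–(c) of (H₅) hold with $m=0$, $\beta=1$, $q=0$, $M=\max_j\|a_j\|$ and $r$ large. Conditions (G₁)–(G₃) hold with $\psi\equiv c$ and $R=2c$. ∎
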